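# Equal-Length Envy-Free Cake Cutting with $O(n\log^3 n)$ Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study envy-free division of an interval among $n$ agents with nonatomic additive valuations when every bundle must have length exactly $1/n$. The worst-case number of cuts is known to be $2n-2$ when $n$ is a prime power, and Kawase, Roy, and Sanpui bounded it by $O(n^{1.525})$ in general. We prove that $O(n\log^3 n)$ cuts suffice for every $n$, which is optimal up to the logarithmic factor. More precisely, $O(n\log^3 t)$ cuts suffice, where $t-1$ is the distance from $n$ to the next larger prime power. Under a Cramér-type hypothesis on prime gaps, this is $O(n(\log\log n)^3)$. The whole cake is allocated, and both the lengths and envy-freeness are exact. The proof combines necklace splitting with an ascending auction in which fine oscillations of the valuations serve as money, and with the recent solution of the Komlós problem.

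## 1 Introduction

Envy-freeness requires that no agent prefer another agent's share to her own. On an interval cake, it can be achieved with $n-1$ cuts if the shares may have any size. Sizes are often prescribed, however: workers may be owed the same number of hours, or heirs the same market value. We ask how much fragmentation this requirement forces.

Let $\kappa_n^{\mathrm{ef}}$ be the least number of cuts that always suffices for an envy-free allocation of $[0,1]$ into $n$ bundles of length $1/n$. Barman, Ebadian, Latifian, and Shah [5] proved $\kappa_n^{\mathrm{ef}}\le n(n-1)$ and asked whether a linear bound holds. Kawase, Roy, and Sanpui [16] showed that $\kappa_n^{\mathrm{ef}}\ge 2n-2$, with equality for prime powers.

For other $n$, the argument of [16] removes agents one at a time until a prime power is reached, paying $2n$ cuts for each. Its cost is therefore proportional to a gap between prime powers. This gives $O(n^{1.525})$ unconditionally and $O(n^{3/2}\log n)$ under the Riemann hypothesis.

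### 1.1 Our Results

We reduce the dependence on the gap from linear to polylogarithmic. Logarithms have base two.

**Theorem 1.** *Let $n\ge2$, let $p$ be the smallest prime power larger than $n$, and put $t=p-n+1$. For nonatomic additive valuations,*
$$\kappa_n^{\mathrm{ef}}=O(n\log^3 t).$$
*In particular, $\kappa_n^{\mathrm{ef}}=O(n\log^3 n)$.*

The second bound uses only that $(n,2n]$ contains a power of two. The theorem also holds when length is replaced by any nonatomic market valuation (Corollary 14). It answers the question of [5] up to a polylogarithmic factor. We do not prove a linear bound, and the result concerns existence rather than query complexity.

The proof builds the allocation from envy-free layers. One agent is kept indifferent among all bundles. The others receive a small advantage over her, so she can accept leftovers of sufficiently small value.

Necklace splitting into $p$ pieces produces one layer and leaves $p-n$ pieces. Repetition shrinks the leftover in length. It need not shrink its value relative to the advantage, because a valuation may oscillate with the same amplitude over arbitrarily many scales.

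Such oscillation can be exploited. An agent whose valuation oscillates in this way can be compensated for any bundle with few intervals by a few extremely short intervals. An auction uses these compensations to allocate the entire leftover, and creates a new leftover at a scale where the amplitude has halved (Section 4). The auction needs enough oscillating agents to take all intervals of the leftover. When few such agents remain, vector balancing first reduces the number of these intervals (Section 5). Section 6 schedules the two operations.

### 1.2 Related Work

The prime-power case rests on the envy-free necklace-splitting theorems of Jojić, Panina, and Živaljević [14]. Our Lemma 6 is a variant of their equicardinal theorem, with fractional assignments as in [16]. Analogous topological statements for general preferences can fail outside prime powers [2, 3]. Our proof uses additivity throughout.

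Several other ingredients have earlier sources. Absorbing a leftover by means of an advantage goes back to Brams and Taylor [7]. Our auctions follow Crawford and Knoer [9] and Demange, Gale, and Sotomayor [10]. Lemma 8 adapts the exchanges with an unallocated pool used by Chaudhury, Kavitha, Mehlhorn, and Sgouritsa [8]. The determinant argument in Lemma 12 is the exchange argument for optimal designs; see [18].

The Komlós conjecture was proved by Guo, Fang, and Lu [12], and Karingula and Lovett [15] gave an elementary proof. Using Banaszczyk's earlier bound [4] instead would cost one more factor of $\log t$.

## 2 Preliminaries

Each agent $i\in\{1,\dots,n\}$ has a nonatomic probability measure $v_i$ on $[0,1]$. Let $\lambda$ denote length and put $u_i=v_i-\lambda$. Then $u_i([0,1])=0$, and $u_i$ ranks sets of equal length as $v_i$ does.

By the quadratic bound, we may assume that $n$ exceeds any absolute constant. Put $\tau=1-n/p\le1/2$. Distinguishing $t\le\sqrt n$ from $t>\sqrt n$ shows that
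$$\frac{\log n}{\log(1/\tau)}=O(\log t).\tag{1}$$

Allocations with a bounded number of cuts form a compact space, and continuous distribution functions are uniform limits of piecewise linear ones. It therefore suffices to treat piecewise constant densities and to achieve arbitrarily small envy, with a cut bound that depends only on $n$.

From now on, all measures are signed measures with piecewise constant densities. All sets are finite unions of intervals, considered up to endpoints. We fix a sufficiently small $\delta>0$, which may depend on the valuations.

A set $A$ is *flat* if $u_n(A)=0$. A *layer* consists of disjoint flat sets $B_1,\dots,B_n$ of equal length with $u_i(B_j)\le u_i(B_i)+\delta$ for all $i,j$. The *cost* of a construction is the number of endpoints of its output sets that are not endpoints of its input sets. Auxiliary points are free.

A *grid* $\mathcal P$ is a finite partition of $[0,1]$ into intervals, called cells. The *fragments* of $A$ are the components of its intersections with the cells. Their number is the *size* $\|A\|_{\mathcal P}$. We omit the subscript when the grid is clear.

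The first lemma extends the halving argument of Stromquist and Woodall [20] to nonconstant weights.

**Lemma 2.** *Let $J_1,\dots,J_m$ be disjoint intervals with weights $\sigma_g\in[0,1]$, and let $d$ measures be given. There is a set $X$, consisting of at most $2m+d$ subintervals of the $J_g$, such that $\mu(X)=\sum_g\sigma_g\mu(J_g)$ for every given $\mu$.*

*Proof.* By compactness, we may assume that the weights are dyadic. We use induction on the number of binary digits. Weights in $\{0,1\}$ are trivial.

Call $g$ *heavy* if $\sigma_g>1/2$. For heavy $g$, replace the weight by $2-2\sigma_g$ and negate all measures on $J_g$. For the other $g$, double the weight. Induction gives a set $X'$ for the new data.

By the Hobby–Rice theorem [13], applied to the concatenation of $X'$, at most $d$ cuts split $X'$ into two parts that are equal in all the new measures. One part has at most $m+d$ intervals. Complement this part inside every heavy $J_g$. This adds at most $m$ intervals and gives the required values. ∎

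Fix a list of $d$ measures and grids. Every list tacitly includes $\lambda$ and $u_n$. We call $A\subseteq Y$ a *$\sigma$-share* of $Y$ if, for all listed $\mu$ and $\mathcal P$,
$$\mu(A)=\sigma\mu(Y)\qquad\text{and}\qquad\|A\|_{\mathcal P}\le\sigma\|Y\|_{\mathcal P}+O(d).$$

**Corollary 3.** *Every set can be split into a $\sigma$-share and a $(1-\sigma)$-share at cost $O(d)$, or into $s$ equal shares at cost $O(sd)$.*

*Proof.* Concatenate the set into an interval. Replace each grid by a measure that spreads mass one over each fragment. A subinterval of mass $x$ meets at most $x+2$ fragments, so Lemma 2 with $m=1$ gives the first claim.

For the second claim, split recursively in the ratio $\lfloor s/2\rfloor:\lceil s/2\rceil$. Each later split multiplies an additive error by at most $2/3$, so the errors sum to $O(d)$. ∎

The next lemma is in the spirit of Austin's procedure [1].

**Lemma 4.** *Let $A,B$ be disjoint flat sets of equal length. There is a continuous path from $A$ to $B$ through flat subsets of $A\cup B$ of that length. For every grid, all sets on the path have size at most $\|A\|+\|B\|+4$.*

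*Proof.* We use the mountain-climbing theorem [11]. If continuous piecewise linear maps $f,g\colon[0,1]\to[0,1]$ fix $0$ and $1$, then $f\circ f'=g\circ g'$ for two further such maps $f',g'$.

Concatenate $A$ into a circle. The cumulative $u_n$-value is a piecewise linear function on it. Move two points from a minimum to a maximum along the two sides of the circle, keeping equal heights. The arc between them that contains the starting point is flat and moves from the empty set to $A$. If the function is constant, simply grow an arc.

Do the same for $B$. Applying the theorem to the two length functions synchronizes the arcs $A_s,B_s$ so that their lengths agree. The path is $(A\setminus A_s)\cup B_s$. ∎

**Theorem 5 (Guo–Fang–Lu [12]).** *Any finitely many vectors in $\mathbb R^m$ of Euclidean norm at most one can be signed so that their sum has maximum norm at most $3\sqrt{2\pi}<8$.*

## 3 Layers from Necklace Splitting

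We first divide a flat set into a prime-power number of pieces with balanced demand. We then round the demand to a matching.

**Lemma 6.** *Let $N\ge n$ be a prime power, let $Y$ be flat, and fix a grid. At cost $O(N)$, one can partition $Y$ into flat pieces $A_1,\dots,A_N$ of equal length and size at most $\|Y\|/N+8$, with the following property. There is a nonnegative $n\times N$ matrix $x$ with row sums $1$ and column sums $n/N$, such that $x_{ig}>0$ only if $A_g$ is a favorite piece of agent $i$.*

*Proof.* The chessboard complex with $4N$ rows and $8N-1$ columns is $(4N-2)$-connected [6]. Index its rows by $\{1,\dots,N\}\times\{1,2,3,4\}$. The barycentric coordinates of a point divide the concatenation of $Y$ into consecutive intervals, one for each occupied column. The rows assign these intervals to $N$ pieces, at most four to each.

For $\eta>0$, let $x_{ig}$ be proportional to $\exp(u_i(A_g)/\eta)$, with row sums one. Record four numbers for each piece: its length, its $u_n$-value, its fragment mass as in Corollary 3, and its column sum.

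The elementary abelian group of order $N$ permutes the pieces. If the four numbers never agreed simultaneously across all pieces, we would obtain an equivariant map to a fixed-point-free sphere of dimension $4N-5$. Volovikov's theorem excludes such a map from a $(4N-5)$-connected space; see [14, Theorem 2.4]. Take a point where the numbers agree, and pass to a limit as $\eta\to0$. ∎

By Hall's theorem, the agents can be matched to distinct favorite pieces, and these pieces form a layer. Binary rounding, as in [17], gives control over the unused pieces.

**Lemma 7.** *In Lemma 6, suppose that $N>n$. Let $\xi_1,\dots,\xi_N\in\mathbb R^m$ have Euclidean norm at most $\rho$. The agents can be matched to favorite pieces so that the indicator $\chi$ of the used pieces satisfies*
$$\Big\|\sum_g(\chi_g-n/N)\,\xi_g\Big\|_\infty\le16\rho.$$

*Proof.* Approximate $x$ arbitrarily closely by a dyadic matrix with the same support, row sums one, and column sums at most one.

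Suppose that all entries are multiples of $2^{-b}$, where $b\ge1$. In the bipartite graph of odd multiples, every agent has even degree. Its edges therefore decompose into closed trails and trails between pieces of odd degree, with each such piece ending exactly one trail.

Add $2^{-b}$ and $-2^{-b}$ alternately along each trail. All entries become nonnegative multiples of $2^{1-b}$, and the row sums are preserved. Only column sums that were odd multiples of $2^{-b}$ change, so all column sums remain at most one.

A trail from $g$ to $g'$ changes $\sum_{i,g}x_{ig}\xi_g$ by $\pm2^{-b}(\xi_g-\xi_{g'})$, and we may choose the sign. By Theorem 5, the total change can be kept at most $6\sqrt{2\pi}\,\rho\,2^{-b}$ in maximum norm. Repeat until the matrix is integral, and sum over $b$. ∎

## 4 Amplitudes and Auctions

Both auctions in this section consist of *bids*. Each participating agent has a threshold $\theta_i$. A bundle moves continuously, starting where every participant $i$ values it at most $\theta_i+\delta$ and ending where some participant $j$ values it at least $\theta_j+\delta$.

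We stop at the first moment when some participant $i$ values it at exactly $\theta_i+\delta$. One such agent takes the bundle, releases what she held before, and raises her threshold by $\delta$.

Thresholds never decrease, so the bundle remains worth at most $\theta_i+\delta$ to every participant. Values are bounded, so only finitely many bids can occur.

### 4.1 Dominating the Remainder

The first auction protects agents against simple bundles that will be formed later.

**Lemma 8.** *Let $Y$ be flat, let $\mathcal P$ be a grid, and let $T$ be a set of agents. Suppose that $1\le c\le n$ and $0<\ell\le\lambda(Y)/(n^3\|Y\|_{\mathcal P})$. There is a refinement $\mathcal P'$ of $\mathcal P$ with $O(cn)$ additional points, and there are disjoint flat sets $R_i\subseteq Y$ for $i\notin T$, of length $\ell$ and $\mathcal P'$-size at most $c+13$, such that*
$$u_i(X)\le u_i(R_i)+\delta\qquad(i\notin T)$$
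*holds in both of the following cases.*

1. *$X$ is one of the sets $R_j$.*
2. *$X\subseteq Y\setminus\bigcup_jR_j$ is flat, has length $\ell$, and has $\mathcal P'$-size at most $c$.*

*Proof.* Let $N\le n^3$ be the smallest power of two exceeding $(c+13)(n+1)$. Take a share of $Y$ of length $N\ell$. It has size $O(1)$, so Lemma 6 divides it into $N$ *base pieces* of size at most $9$. Add their endpoints to $\mathcal P$ to obtain $\mathcal P'$. Every cell now meets at most one base piece.

The participants are the agents outside $T$. Give them distinct favorite base pieces, and set each threshold to the value held.

Suppose that a set $X$ as in case 2 violates the inequality. The held sets and $X$ together meet fewer than $N$ cells, so some base piece is disjoint from all of them. Make a bid along the path of Lemma 4 from that piece to $X$. The winner's new set has size at most $c+13$. When no further bid is possible, the conclusion holds. ∎

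### 4.2 Amplitudes

Put $Q=n^{10}$. For an integer $k\ge1$, define the *amplitude* $a_i(k)$ of agent $i$ at *level* $k$ as the least $a$ for which some $b\in\mathbb R$ and some grid with at most $Q^k$ cells satisfy
$$|u_i(I)-b\,u_n(I)|\le a\quad\text{for every interval $I$ inside a cell.}$$
The minimum exists by compactness, since $b$ can be bounded when $u_n\ne0$ and is irrelevant otherwise.

The sequence $a_i(k)$ is nonincreasing and tends to zero. If one term vanishes, then $u_i$ is a multiple of $u_n$ and all terms vanish.

Let $\mathcal P_k$ be the common refinement of one optimal grid for each agent. It has at most $nQ^k$ cells. Let $\mathcal P_0$ be the grid with one cell, and abbreviate $\|A\|_{\mathcal P_k}$ to $\|A\|_k$. For flat $A$ and $k\ge1$,
$$|u_i(A)|\le a_i(k)\,\|A\|_k.\tag{2}$$

Conversely, a large amplitude gives a valuable flat set.

**Lemma 9.** *For every $i$ and $k\ge1$, there is a flat set $G_i$ with $O(Q^k)$ components and $u_i(G_i)\ge Q^ka_i(k)/4$.*

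*Proof.* Write $M=Q^k$ and $a=a_i(k)$, and assume that $a>0$. Fix $b$ and put $w=u_i-bu_n$. Scan from left to right, closing a cell as soon as it contains an interval $I$ with $|w(I)|=a/2$. By the definition of $a$, this produces more than $M$ cells. We obtain $M$ disjoint intervals with $|w(I)|=a/2$.

These intervals and the gaps between them have $w$-values summing to zero. The union $A$ of the positive ones therefore has $w(A)\ge Ma/4$.

Consider the convex hull of the points $(u_n(A),u_i(A))$, where $A$ ranges over sets with at most $2M+1$ components. It is compact and contains the origin. It also meets the ray $\{0\}\times[Ma/4,\infty)$. Otherwise a separating line would give $b$ with $u_i(A)-bu_n(A)<Ma/4$ for all such $A$.

A point of the intersection is a convex combination of the points of three sets. The corresponding combination of indicator functions has $O(M)$ steps. Apply Lemma 2 to these weights and the measures $u_i,u_n$. ∎

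Let $0\le h<k$ and $\varepsilon=n^4Q^{-k}$. An *$(h,k)$-stock* is an $\varepsilon$-share of $[0,1]$ for a list with $O(n)$ entries that includes:

- every $u_i$, and the grids $\mathcal P_0$ and $\mathcal P_h$;
- the restrictions of $u_i$ and $u_n$ to the level-$k$ set $G_i$, for every $i$;
- the grid formed by the endpoints of $G_i$, for every $i$.

A stock has $O(n)$ components, and its value is zero for every $u_i$.

Up to $n$ stocks can be chosen pairwise disjoint. To see this, use auxiliary points to split the cake into $n$ equal shares for the union of their lists. The additive errors in size are $O(n^2)$. Take each stock as an $n\varepsilon$-share of a different part, for its own list. Since $\varepsilon\le n^{-6}$, the resulting errors are $O(n)$.

**Lemma 10.** *Let $1\le K\le n$ and $\ell=4KQ^{-k}$. Every $(h,k)$-stock contains pairwise disjoint sets $F_r,F'_r,Z_r$, for $r=1,\dots,n$, with the following properties.*

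1. *The sets $F_r,F'_r$ are flat, have length $\ell$, and have $\mathcal P_h$-size $O(1)$. Among them, $F_i$ is a favorite of agent $i$.*
2. *For all $r$ and $j$, the set $Z_r$ contains a flat set $V_{rj}$ of length $\ell$ with $O(K)$ components and $u_j(V_{rj})\ge Ka_j(k)$.*

*Proof.* Split the stock into equal shares $Z_0,\dots,Z_n$ for its list. Each has length $z=\varepsilon/(n+1)$ and $\mathcal P_h$-size $O(n)$.

Choose a power of two $N\in[2n,4n)$. Then $N\ell\le z$. Apply Lemma 6 to a share of $Z_0$ of length $N\ell$. Let the $F_i$ be matched favorite pieces, and let the $F'_r$ be $n$ unused pieces.

Fix $r\ge1$ and $j$. The sets $Z_r\cap G_j$ and $Z_r\setminus G_j$ are flat and have $O(n^3)$ components. Their $u_j$-values are $zu_j(G_j)$ and $-zu_j(G_j)$. Put $\gamma=\lambda(Z_r\cap G_j)/z$ and $\rho=\ell/z=O(K/n^3)$.

Let $V_{rj}$ be the union of a $(2-\gamma)\rho$-share of the first set and a $(1-\gamma)\rho$-share of the second, for the list $u_j,\mathcal P_0$. It has $O(K)$ components. Its length is $\rho z=\ell$, and its value is $\ell u_j(G_j)\ge Ka_j(k)$. ∎

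### 4.3 Compensation

The second auction satisfies agents whose amplitude persists from level $h$ to level $k$. Its cost does not depend on $k-h$, and it makes no assumption on the amplitudes of the other agents.

**Lemma 11.**

*(a) Let $Y$ be an $(h,k)$-stock with $h\ge1$. Let $R_1,\dots,R_n$ be disjoint flat sets outside $Y$, of equal length and $\mathcal P_h$-size at most $c$, where $1\le c=O(\log n)$. Let $T$ be a set of agents such that*

- *$u_i(R_r)\le u_i(R_i)+\delta$ for all $i\notin T$ and all $r$;*
- *$a_j(k)\ge a_j(h)/2>0$ for all $j\in T$.*

*At cost $O(cn)$, one can form a layer consisting of all the sets $R_r$ and at most half of the length of $Y$.*

*(b) At cost $O(n)$, one can form a layer $B_1,\dots,B_n$ inside a $(0,1)$-stock, with $\lambda(B_i)=8/Q$ and $u_i(B_i)\ge a_i(1)$ for all $i$.*

*Proof.* (a) Apply Lemma 10 with $K$ a sufficiently large constant multiple of $c$. Each $i\notin T$ initially holds $R_i\cup F_i$, and $\theta_i$ is her value for it. Each $j\in T$ initially holds nothing and has threshold
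$$\theta_j=\max_ru_j(R_r)+u_j(F_j).$$
By (2), we have $\theta_j\le(c+O(1))a_j(h)$. Every initial bundle, and every set $R_r\cup F'_r$, is worth at most $\theta_i+\delta$ to every agent $i$.

Suppose that some agent $j$ holds nothing. She has never won a bid, so $j\in T$ and her threshold is unchanged. Some $R_r$ is not held, and for small $\delta$,
$$u_j(R_r\cup V_{rj})\ge(K/2-c)\,a_j(h)\ge\theta_j+\delta.$$
Make a bid among all agents on the union of $R_r$ with the path from $F'_r$ to $V_{rj}$. This path is available because $F'_r$ and $Z_r$ are used only together with $R_r$.

Eventually every agent holds a bundle. Each bundle consists of one set $R_r$ and a flat subset of $Y$ of length $\ell$ with $O(K)$ components. The bundles form a layer, and $n\ell\le\lambda(Y)/2$.

(b) Run the same auction with all $R_r$ empty and $K=2$. Take $T=\{j:u_j(F_j)<a_j(1)\}$, and put $\theta_j=a_j(1)$ for $j\in T$. By (2), these thresholds are positive. Hence $u_j(V_{rj})\ge2a_j(1)\ge\theta_j+\delta$ for small $\delta$. Every agent finishes with value at least her initial threshold. ∎

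## 5 Clearing a Region

To use Lemma 11(a), we must pack the leftover into $|T|$ sets of small size. This section makes that possible even when $|T|$ is much smaller than $t$.

Fix a set $W$ of $d$ agents, and write
$$y(A)=\big(\lambda(A),(u_i(A))_{i\in W}\big)\in\mathbb R^{d+1}.$$
The next lemma contracts this vector exactly, while setting aside only a small number of fragments.

**Lemma 12.** *Let $d\ge1$ and $m=2^{14}d$, and suppose that $100m\le t$. Fix a grid. At cost $O(n+\|Y\|)$, every flat set $Y$ of positive length can be partitioned into a layer and flat sets $X,Y'$ such that*
$$y(Y')=\frac{1+\tau}{2}\,y(Y),\qquad\lambda(X)=\frac{(1-\tau)m}{2(m+2p)}\,\lambda(Y),$$
$$\|X\|=O(d+d\|Y\|/p),\qquad\|Y'\|\le0.8\|Y\|+O(t).$$

*Proof.* Put $\ell=\lambda(Y)/(m+2p)$ and $q=\|Y\|/p+C$, where $C$ is a large absolute constant. An *item* is a flat subset of $Y$ of length $\ell$ and size at most $q$. Corollary 3 gives $m$ disjoint items, and such $m$-tuples form a compact space.

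*Choosing a reserve.* For an $m$-tuple with vectors $y_1,\dots,y_m$, put $\Sigma=\sum_jy_jy_j^{\mathsf T}$. Let $r\le d+1$ be the largest possible rank of $\Sigma$. Choose a tuple that maximizes the product of the $r$ largest eigenvalues, and let $R$ be the union of its items. Inverses and determinants below refer to the span of its vectors.

The numbers $\omega_j=y_j^{\mathsf T}\Sigma^{-1}y_j$ sum to $r$, so some $\omega_j$ is at most $r/m<1/2$. Removing this $y_j$ does not change the span.

Let $A$ be any item disjoint from $R$. By maximality of the rank, $y(A)$ lies in the span. Put $\omega=y(A)^{\mathsf T}\Sigma^{-1}y(A)$. Replacing item $j$ by $A$ multiplies the determinant by
$$(1+\omega)(1-\omega_j)+\big(y_j^{\mathsf T}\Sigma^{-1}y(A)\big)^2.$$
This factor is at most one, so $\omega\le2r/m\le2^{-12}$. Consequently, the vector $\xi(A)=\big(y_j^{\mathsf T}\Sigma^{-1}y(A)\big)_{j=1}^m$ satisfies
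$$y(A)=\sum_j\xi_j(A)\,y_j,\qquad\|\xi(A)\|_2=\sqrt\omega\le\frac1{64}.\tag{3}$$

*Forming the layer.* Split $Y\setminus R$ into two equal shares $H,H'$ for the grid and the measures $u_i$, $i\in W$. Apply Lemma 6 to $H$ with $N=p$. Since $m\le p/100$, its pieces $A_g$ have length $\ell$ and size at most
$$\frac{\|Y\|+qm}{2p}+O(1)\le q.$$
They are therefore items disjoint from $R$.

Choose the layer by Lemma 7 with the vectors $\xi(A_g)$, and let $Z$ be the union of the unused pieces. By (3),
$$y(Z)-\tau y(H)=\sum_g(n/p-\chi_g)\,y(A_g)=\sum_je_jy_j$$
for some numbers $e_j$ with $|e_j|\le1/4$. The length coordinate of this vector is zero.

*Cancelling the rounding error.* The weights $(1-\tau)/2+e_j$ lie in $[0,1]$. Apply Lemma 2 with these weights to the at most $qm$ fragments of the reserve items. It gives a flat $X\subseteq R$ with
$$y(X)=\frac{1-\tau}{2}\,y(R)+y(Z)-\tau y(H),\qquad\|X\|\le2qm+d+2.$$
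This proves both claims about $X$.

Put $Y'=H'\cup Z\cup(R\setminus X)$. Since $y(H')=y(H)=(y(Y)-y(R))/2$,
$$y(Y')=(1+\tau)\,y(H)+\frac{1+\tau}{2}\,y(R)=\frac{1+\tau}{2}\,y(Y).$$
Finally, $\|Z\|\le\tau\|H\|+8t$ and $qm\le\|Y\|/100+O(t)$. Hence
$$\|Y'\|\le\tfrac34\big(\|Y\|+qm\big)+3qm+O(t)\le0.8\|Y\|+O(t).\qquad∎$$

We now combine this contraction with repeated necklace splitting.

**Proposition 13.** *Let $L\ge1$ be an integer. There are $\alpha,\beta\in[0,1]$, depending only on $n,d,L$, with $\alpha>0$ exactly when $d>0$, such that the following holds.*

*Fix a grid refining $\mathcal P_h$, where $h\ge1$. Let $Y$ be flat and let $0<\Lambda\le\lambda(Y)/\|Y\|$. Then $Y$ can be partitioned into layers and flat sets $X,D$ satisfying:*

1. *$\lambda(X)=\alpha\Lambda$ and $\lambda(D)=\beta\Lambda$;*
2. *$\|X\|=O(L\min\{d,t\})$;*
3. *$|u_i(D)|\le C_0t\,a_i(h)$ for all $i$, and $|u_i(D)|\le2^{-L}C_0t\,a_i(h)$ for $i\in W$.*

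*Here $C_0$ is an absolute constant. The number of layers is $O(L+r)$ and the cost is $O(n(L+r))$, where $r=\log(\lambda(Y)/\Lambda)/\log(1/\tau)$.*

*Proof.* Apply Lemma 6 with $N=p$ and remove a layer. This multiplies the length by $\tau$ and leaves size at most $\tau\|Y\|+8t$. By applying it to only a share of $Y$, we can replace $\tau$ by any factor in $[\tau,1]$, with additive error $O(t)$ in the size.

One such partial step, followed by $\lfloor r\rfloor$ full steps, leaves a flat set $Y_0$ of length exactly $\Lambda$. The additive errors form a geometric series, so
$$\|Y_0\|\le\Lambda\|Y\|/\lambda(Y)+O(t)=O(t).$$

If $d=0$, take $X=\emptyset$ and $D=Y_0$, and use (2). If $100\cdot2^{14}d>t$, take $X=Y_0$ and $D=\emptyset$.

Otherwise apply Lemma 12 successively $3L$ times, starting from $Y_0$. Every remainder has size $O(t)$, with a constant independent of $L$. Let $D$ be the last remainder, and let $X$ be the union of the sets put aside. Each of those sets has size $O(d)$, and all lengths are prescribed multiples of $\Lambda$. For $i\in W$,
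$$|u_i(D)|\le(3/4)^{3L}|u_i(Y_0)|\le2^{-L}|u_i(Y_0)|.$$
Applying (2) to $D$ and to $Y_0$ gives the third claim. ∎

## 6 Cut Complexity for Envy-Freeness

We first choose a sequence of levels, using only the amplitudes. We then allocate the cake from coarse levels to fine levels.

### 6.1 Choosing the Levels

Put $L=\lceil C_1\log t\rceil$ for a sufficiently large absolute constant $C_1$. Start at level $h=1$ with the *active set* $W=\{i:a_i(1)>0\}$.

While $W$ is nonempty, perform a *phase*. Put $s=\min\{t,\lceil|W|/4\rceil\}$ and repeat the following step $2L$ times:

> Let $k\ge h$ be the largest level such that at least $s$ agents of $W$ satisfy $a_i(k)\ge a_i(h)/2$. Replace $h$ by $k+1$.

Such a $k$ exists because the amplitudes of active agents are positive and tend to zero. Call the step *long* if $k>h$. At the end of the phase, remove from $W$ every agent with $a_i(h)\le2^{-L}a_i(1)$.

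In each step, the amplitude fails to halve for at most $s-1$ active agents. An agent who remains active has failed in at least $L$ steps of the phase. Thus at most
$$2(s-1)\le\min\{2t,|W|/2\}$$
agents remain active. There are therefore $O(\log t)$ phases and $O(L\log t)$ steps.

Number the long steps $\nu=1,\dots,S$. Let $h_\nu<k_\nu$ and $W_\nu$ be the levels and the active set in step $\nu$. Let $T_\nu\subseteq W_\nu$ consist of $s$ agents witnessing the choice of $k_\nu$. Put $k_0=0$ and $W_{S+1}=\emptyset$, and let $h_{S+1}$ be the final level.

Every step that is not long raises the level by one. Hence $h_\nu>k_{\nu-1}$, and
$$\sum_{\nu=1}^{S+1}(h_\nu-k_{\nu-1})=O(\log^2t).\tag{4}$$
By the removal rule,
$$a_i(h_\nu)\le2^{-L}a_i(1)\qquad(i\notin W_\nu).\tag{5}$$
Since $S=O(L\log t)$ and $t\ge2$, we can choose $C_1$ so that
$$(S+1)\,C_0t\,2^{-L}\le1.\tag{6}$$

### 6.2 The Allocation

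*Proof of Theorem 1.* The levels do not depend on $\delta$, so we may take $\delta$ small enough for all applications of Lemma 11.

*Initial bundles.* Choose a $(0,1)$-stock $Y^*$ and an $(h_\nu,k_\nu)$-stock $Y_\nu$ for each $\nu\le S$, all disjoint. Include $\mathcal P_{h_{\nu+1}}$ in the list of $Y_\nu$. Apply Lemma 11(b) to $Y^*$ and give $B_i$ to each agent $i<n$. The set $B_n$ is not used.

For $\nu\le S+1$, put $\Lambda_\nu=Q^{-h_\nu-1}$. Let $\alpha_\nu,\beta_\nu$ be the numbers in Proposition 13 for $d=|W_\nu|$. Then $\Delta=\sum_\nu\beta_\nu\Lambda_\nu\le2Q^{-2}$.

The complement of the stocks has value zero for every $u_i$. Give agent $n$ a share $E$ of it with
$$\lambda(E)=8/Q-\Delta\qquad\text{and}\qquad u_i(E)=0\ \text{ for all }i.$$
Let $U_1$ be the unallocated cake outside $Y_1,\dots,Y_S$. The cost so far is $O(n\log^2t)$.

*The stages.* Stage $\nu$ starts with a flat set $U_\nu$ of positive length such that
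$$\lambda(U_\nu)\le n^4Q^{-k_{\nu-1}},\qquad\|U_\nu\|_{h_\nu}\le4nQ^{h_\nu}\lambda(U_\nu).\tag{7}$$
This holds for $U_1$, which has length at least $1/2$ and $O(n\log^2t)$ components. For $\nu\le S$, the stage has three parts.

1. Apply Lemma 8 to $U_\nu$, $\mathcal P_{h_\nu}$, and $T_\nu$, with $\ell=\alpha_\nu\Lambda_\nu/|T_\nu|$ and $c$ a sufficiently large constant multiple of $L$. Its condition on $\ell$ follows from (7). We obtain a grid $\mathcal P'$ and sets $R_i$ for $i\notin T_\nu$.

2. The rest of $U_\nu$ has length at least $\lambda(U_\nu)/2$ and $\mathcal P'$-size at most $n^2\|U_\nu\|_{h_\nu}$. By (7), Proposition 13 applies to it with $\mathcal P'$, $W_\nu$, and $\Lambda_\nu$. It produces layers and sets $X_\nu,D_\nu$. Allocate the layers, and give $D_\nu$ to agent $n$.

3. Split $X_\nu$ into equal shares $R_j$, $j\in T_\nu$. They have length $\ell$. Since $|T_\nu|\ge\min\{|W_\nu|,t\}/4$, their $\mathcal P'$-sizes are at most $c$. By Lemma 8 and the choice of $T_\nu$, Lemma 11(a) applies to $R_1,\dots,R_n$ and $Y_\nu$, with size bound $c+13$. Allocate the resulting layer, and let $U_{\nu+1}$ be the unused part of $Y_\nu$.

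All of $U_\nu$ is now allocated. The set $U_{\nu+1}$ is flat and has at least half the length of $Y_\nu$. It arises from $Y_\nu$ by removing $O(nL)$ intervals, so
$$\|U_{\nu+1}\|_{h_{\nu+1}}\le nQ^{h_{\nu+1}}\lambda(Y_\nu)+O(nL).$$
Since $Q^{h_{\nu+1}}\lambda(Y_\nu)\ge n^{14}$, this proves (7) for the next stage.

In stage $S+1$, apply only Proposition 13 to $U_{S+1}$, with $\mathcal P_{h_{S+1}}$, $W_{S+1}=\emptyset$, and $\Lambda_{S+1}$. Allocate its layers and give $D_{S+1}$ to agent $n$. No cake remains.

*Lengths.* Outside the layers of the stages, each agent $i<n$ holds $B_i$, and agent $n$ holds $E^*=E\cup\bigcup_\nu D_\nu$. All these sets have length $8/Q$. Every layer also has equal lengths, so each final bundle has length exactly $1/n$.

*Envy.* By Proposition 13 and (5), every $i$ and $\nu$ satisfy
$$|u_i(D_\nu)|\le2^{-L}C_0t\,a_i(1).$$
By (6), each agent $i<n$ therefore has
$$u_i(E^*)\le a_i(1)\le u_i(B_i).$$
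The sets $B_1,\dots,B_{n-1},E^*$ are flat, so agent $n$ is indifferent among them. They thus form one more layer.

*Cuts.* By (1) and (7), stage $\nu$ creates $O((h_\nu-k_{\nu-1})\log t)$ layers. Including its two auctions, it costs $O(n(h_\nu-k_{\nu-1})\log t)$. By (4), the total cost is $O(n\log^3t)$.

The allocation is a union of $O(\log^3t)$ layers, so its envy is $O(\delta\log^3t)$. The cut bound depends neither on $\delta$ nor on the valuations. The compactness argument of Section 2 now gives an exactly envy-free equal-length allocation with the same bound. ∎

### 6.3 Consequences

**Corollary 14.** *Let $\mu$ be a nonatomic probability measure on $[0,1]$, representing market value. Any $n$ agents with nonatomic additive valuations have an envy-free allocation with $O(n\log^3t)$ cuts in which every bundle has market value $1/n$.*

*Proof.* For $0<\eta<1$, the distribution function of $(1-\eta)\mu+\eta\lambda$ is a homeomorphism of $[0,1]$. Use it as the coordinate, apply Theorem 1, and pass to a limit as $\eta\to0$. ∎

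**Corollary 15.** *If gaps between primes near $n$ are $O(\log^2n)$, as a Cramér-type hypothesis asserts, then $\kappa_n^{\mathrm{ef}}=O(n(\log\log n)^3)$. Under the Riemann hypothesis, the same bound holds for a set of integers $n$ of density one.*

*Proof.* The first claim is immediate from Theorem 1. Under the Riemann hypothesis, Selberg's theorem [19] gives a prime in $(n,n+\log^3n]$ for almost all $n$. ∎

## 7 Conclusion

For nonatomic additive valuations and every $n\ge2$, the cut complexity of equal-length envy-freeness lies between $2n-2$ and $O(n\log^3n)$. The distance to the next prime power affects the upper bound only polylogarithmically.

Two logarithmic factors come from the number of steps in the schedule, and the third comes from the cost of one step. It remains open whether $O(n)$ cuts always suffice, as asked in [5], and whether $2n-2$ cuts do, as asked in [16].
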